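# How Many Triplets Does It Take to Boost?

Claude

*Autonomous unpublished manuscript*

## Abstract

TripletBoost learns a classifier on $n$ labelled objects from $m$ passively obtained comparisons of the form "$x_i$ is closer to $x_j$ than to $x_k$". Perrot and von Luxburg showed that it abstains unless $m=\Omega(n^{3/2})$. We ask how many triplets it needs in order to boost, that is, to turn weak classifiers into a strong one. Taking the reference pairs to be distinct, as their lower bound does, we show that the threshold is $n^2$. With $O(n^2)$ triplets TripletBoost cannot learn an interval on the line, however it is stopped. Above the threshold we prove a generalization bound of order $n^2/m$, up to logarithms, for $m$ up to order $n^{11/5}$. The bound involves no complexity measure of the metric space, and it is tight up to logarithms. Finally, we give a leave-one-out algorithm that boosts the same weak classifiers with $O(n^{3/2})$ triplets, which matches the abstention bound.

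## 1 Introduction

In comparison-based learning the objects have no explicit representation, and the learner only sees answers to triplet questions. For classification one can query these actively (Haghiri et al., 2018), or convert passive triplets into an embedding (Jain et al., 2016) or a kernel (Kleindessner and von Luxburg, 2017). Perrot and von Luxburg (2019) proposed a direct approach, TripletBoost. Each pair of training points defines a decision stump, which abstains whenever the relevant triplet is missing. The stumps are then combined by AdaBoost.MO (Schapire and Singer, 1999).

Their analysis shows that a vote of such stumps abstains on almost every test point when $m=o(n^{3/2})$. They left open both an upper bound on the number of triplets and a generalization bound with explicit dependence on $m$. They also observed poor accuracy when each stump sees only three or four examples, although $m$ is then well above $n^{3/2}$. This suggests a different question: *once TripletBoost has stopped abstaining, does it boost?*

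General boosting theory does not settle this. A stump that answers on a fraction $p\approx 2m/n^3$ of the examples has an advantage of at most about $p$. Margin bounds (Schapire et al., 1998) are therefore informative only when $np^2\gg1$, that is, when $m\gg n^{5/2}$. Lower bounds and sharp rates for AdaBoost (Høgsgaard et al., 2023; Høgsgaard, 2026) concern worst-case weak learners that answer on every example.

In this paper we show that the relevant quantity is $\lambda\approx 2m/n^2$, the number of examples seen by one stump. TripletBoost behaves as if its sample size were $\lambda$. It misses a class of probability of order $1/(\lambda\log\lambda)$, and under a weak learning assumption it reaches error $O(\log^3\lambda/\lambda)$. The difficulty is that examples are reweighted by votes that they decided themselves. A booster without this feedback works at the $n^{3/2}$ threshold.

These results concern votes of triplet classifiers and are not information-theoretic limits. Under Euclidean or planted models, other methods solve related tasks with nearly linearly many triplets (Jain et al., 2016; Perrot et al., 2020).

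## 2 The TripletBoost Algorithm

Let $(\mathcal X,d)$ be a separable metric space and $\mathcal Y$ a finite label set. The examples $(x_i,y_i)$, $i\le n$, are i.i.d. from a distribution $\mathcal D$. For a pair $e=\{j,k\}$ with $j<k$, the *side* of $x$ is $\sigma_e(x)=1$ if $d(x,x_j)<d(x,x_k)$, and $\sigma_e(x)=-1$ otherwise.

For every pair and every training or test point, the side is observed with probability $p$ and then flipped with probability $\rho<1/2$, all independently. If the side is observed, we say that the pair *sees* the point. We write
$$m=\frac{pn^2(n-1)}2,\qquad \lambda=pn=\frac{2m}{n(n-1)},\qquad \tau=1-2\rho .$$
Thus $m$ is the expected number of training triplets. The *error* of an algorithm is its probability of misclassifying a test point, over all sources of randomness. The letters $K$ and $\kappa$ denote positive constants that may change from line to line.

### 2.1 One Round of Boosting

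Let $s_{i,y}=1$ if $y=y_i$, and $s_{i,y}=-1$ otherwise. The algorithm maintains a distribution $(w_{i,y})$, initially uniform. We put $w_i=\sum_yw_{i,y}$ and use the rescaled weights $u=nw$. Round $c$ has four steps.

1. Draw an unused pair $e_c=\{j,k\}$ with $y_j\ne y_k$, with probability proportional to $w_jw_k$. Stop if none is left. Let $M$ be the set of training examples that the pair sees.
2. Let $G_{\sigma,y}$ be the sum of $s_{i,y}u_{i,y}$ over the $i\in M$ observed on side $\sigma$. Set $o_c(\sigma,y)=1$ if $G_{\sigma,y}>0$, and $o_c(\sigma,y)=-1$ otherwise.
3. With $U=\sum_{i\in M}u_i$, $D=\sum_{\sigma,y}|G_{\sigma,y}|$ and $U_\pm=(U\pm D)/2$, set
$$\alpha_c=\frac12\log\frac{1+U_+}{1+U_-}.$$
4. For $i\in M$ observed on side $\sigma$, multiply $u_{i,y}$ by $\exp(-\alpha_cs_{i,y}o_c(\sigma,y))$. Divide all weights by the factor $Z_c$ that restores their sum.

After $C$ rounds, $V_C(x,y)$ is the sum of $\alpha_c$ over the rounds in which $x$ is observed on a side $\sigma$ with $o_c(\sigma,y)=1$. The prediction maximizes $V_C(x,\cdot)$, with ties broken uniformly.

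This is the algorithm of Perrot and von Luxburg, including their smoothing constant, with one convention added: **no pair is used twice**. Their description does not exclude repetitions. Their lower bound, however, counts at most $n(n-1)/2$ classifiers and treats their abstentions as independent, which corresponds to distinct pairs. All our statements use this convention.

### 2.2 Weak Learnability

The *edge* of a pair is the advantage that it would have with complete and noiseless triplets:
$$g(e)=\sum_{\sigma,y}\Big|\sum_{i:\,\sigma_e(x_i)=\sigma}s_{i,y}w_{i,y}\Big|\in[0,1].$$
For $0<\gamma\le1/2$, we call $\mathcal D$ *$\gamma$-weakly learnable* if the following holds for almost every sample with at least two labels and for all positive weights. A pair drawn from all the pairs with $y_j\ne y_k$, with probability proportional to $w_jw_k$, has expected edge at least $\gamma$. This is the usual boosting assumption, applied to the weak learner of TripletBoost.

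**Example 1 (Intervals).** *Suppose that $\mathcal X=\mathbb R$, $\mathcal Y=\{\pm1\}$, and the line splits into $r$ intervals on each of which the label is constant. Then $\mathcal D$ is $1/(16r^3)$-weakly learnable.*

*Proof.* Let $\Gamma(z)=\sum_{x_i\le z}y_iw_i$ and $h=\max|\Gamma|$. One of the intervals has weight at least $1/r$, so $h\ge1/(2r)$. By symmetry assume that $\Gamma(z_0)=h$. By the triangle inequality, $g(e)\ge\sum_\sigma|\sum_{\sigma_e(x_i)=\sigma}y_iw_i|$.

If $|\Gamma(\infty)|\ge h/2$, every edge is at least $h/2$. Otherwise let $[a,b)\ni z_0$ be the maximal interval on which $\Gamma\ge h/2$. The positive examples in $[a,z_0]$ have weight at least $h/2$, and so do the negative examples in $(z_0,b]$. With probability at least $h^2$ the pair consists of one of each. Its midpoint then lies in $(a,b)$, so its edge is at least $h/2$. In both cases the expected edge is at least $h^3/2$. ∎

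## 3 Theoretical Analysis

We first show that TripletBoost misses rare classes (Theorem 1). We then bound its error in terms of the number of triplets (Theorem 2). Together these results locate the threshold (Corollary 1).

### 3.1 Lower Bound on the Number of Triplets

The lower bound holds for a wider family of algorithms. A *blind rule* replaces Step 1 by any method of choosing an unused pair without looking at the answers for unused pairs. It may even use the true positions of the objects. A point $x$ has *depth* at least $\Delta$ if, for every pair $e$, at least $\Delta n$ examples satisfy $\sigma_e(x_i)=\sigma_e(x)$.

**Theorem 1 (Rare labels are not predicted).** *Let $\mathcal Y=\{\pm1\}$ and $0<\varepsilon\le1/3$. Fix a sample with at most $\varepsilon n$ negative examples and a test point $x$ of depth at least $\Delta>0$. For every blind rule, every $p$ and every $\rho\in[0,1/2)$,*
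$$\mathbb P\big[\exists C:\ V_C(x,-1)>V_C(x,+1)\big]\le K_\Delta\sqrt{(1+\lambda)\,\varepsilon\log(1/\varepsilon)},$$
*where $K_\Delta$ depends only on $\Delta$.*

*Proof.* See Appendix B. ∎

When $\lambda\varepsilon$ is small, most stumps see no negative example. They vote for the common label with weight $\frac12\log(1+U)$. Boosting ought to silence them by moving the weight to the rare class, so that $U$ is usually small. But in that state a heavy example, once seen, outvotes its few companions and receives its own label. It loses its weight, and normalization returns that weight to the common class. The wrong votes therefore never fade.

### 3.2 Generalization Guarantees

The next theorem is stated in terms of $t=pC$, the expected number of selected stumps that see a given point.

**Theorem 2 (Generalization in terms of the number of triplets).** *Let $\mathcal D$ be $\gamma$-weakly learnable, and suppose that no label has probability above $1-\varepsilon$. If $1\le t\le\lambda/4$, the error of TripletBoost after $C$ rounds is at most*
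$$K|\mathcal Y|\left(\exp\Big(-\frac{\tau^2\gamma^2t}4\Big)+\frac{t^2\log(\lambda/\varepsilon)}{\lambda}+\frac{t\,p^{1/4}}\gamma+\exp\Big(-\frac{n\varepsilon}8\Big)\right),$$
*where $K$ is an absolute constant.*

*Proof.* See Appendix C. ∎

The proof uses no margins. Relative to uniformly drawn pairs, describing one round costs $O(|\mathcal Y|+t\log(\lambda/\varepsilon))$ nats, and there are only $tn/\lambda$ rounds. The argument combines sample compression (Littlestone and Warmuth, 1986) with a PAC-Bayesian change of measure (McAllester, 1999). Randomized compression has also been applied to boosting by da Cunha et al. (2025).

### 3.3 The Threshold

Let $\mathcal D_\varepsilon$ be the uniform distribution on $[-1,1]$, with label $-1$ exactly on $[-\varepsilon,\varepsilon]$. By Example 1 it is $1/432$-weakly learnable for every $\varepsilon$.

**Corollary 1 (The threshold is $n^2$).** *Fix $\rho\in[0,1/2)$.*

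1. *Suppose that $p\to0$ and $m/n^2\to\infty$. With $C=\lceil p^{-1}\log\min(\lambda,1/p)\rceil$, the error tends to $0$ for every weakly learnable distribution with at least two labels of positive probability.*
2. *For every $\Lambda$ there is an $\varepsilon>0$ with the following property. If $n\ge100$ and $m\le\Lambda n^2$, the error on $\mathcal D_\varepsilon$ is at least $\varepsilon/8$, for every blind rule and every stopping rule.*
3. *There is a $\lambda_0$ such that, for $\lambda_0\le\lambda\le n^{1/5}$,*
$$\frac{\kappa}{\lambda\log\lambda}\ \le\ \min_C\ \sup_{\lambda^{-2}\le\varepsilon\le1/2}\ \mathrm{error}(\mathcal D_\varepsilon,C)\ \le\ \frac{K\log^3\lambda}{\lambda}.$$
*The constants depend only on $\rho$.*

*Proof.* Part 1 follows from Theorem 2. So does the upper bound in Part 3, with $C=\lceil4\log\lambda/(p\tau^2\gamma^2)\rceil$, because $p^{1/4}\le1/\lambda$ in that range.

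For the lower bounds let $\varepsilon\le1/12$ and $n\ge100$. By the Markov and Hoeffding inequalities, with probability at least $1/2$ the sample has at most $4\varepsilon n$ negative examples and at least $n/4$ examples on each side of $[-\varepsilon,\varepsilon]$. Every point of this interval then has depth at least $1/4$.

Suppose that $(1+\lambda)\varepsilon\log(1/\varepsilon)$ is below a small absolute constant. By Theorem 1, with probability at least $1/2$ the negative label never leads at such a point. The point is then misclassified with probability at least $1/2$, so the error is at least $\varepsilon/8$. Take $\varepsilon$ to be a small constant for Part 2, and a small multiple of $1/(\lambda\log\lambda)$ for Part 3. ∎

## 4 Boosting with $n^{3/2}$ Triplets

We now keep the triplet classifiers but prevent an example from being reweighted by its own vote. Let $\mathcal Y=\{\pm1\}$. Given $\varepsilon\le1/2$, set $\zeta=(\tau\gamma\varepsilon)^2$, $\eta=\zeta\varepsilon/4$ and $C_{\max}=\lfloor\gamma\varepsilon^2n^2/16\rfloor$.

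**Leave-one-out TripletBoost.** Start with scores $F_i=0$ and repeat the following at most $C_{\max}$ times.

1. Let $v_i=1/(1+\exp(y_iF_i))$ and $\bar v=\frac1n\sum_iv_i$. Stop if $\bar v\le\varepsilon$.
2. Draw an unused pair with $y_j\ne y_k$, with probability proportional to $v_jv_k$. Stop if none is left. If $M$ is empty, give the pair weight $0$ and end the round.
3. Draw $I$ uniformly from $M$. The triplet classifier outputs $\{y_I\}$ on the side where $I$ is observed and $\emptyset$ on the other side. Its weight is $\alpha=\eta v_I$.
4. Add $\alpha y_I$ to $F_i$ for every $i\in M\setminus\{I\}$ observed on the same side as $I$.

Prediction uses the same weighted vote as before.

Excluding an example from its own update is the idea behind ordered boosting (Prokhorenkova et al., 2018). The bounded weights and the stopping rule follow smooth boosting (Servedio, 2003; Bradley and Schapire, 2007). On average, a round is a gradient step for a reweighted version of the kernel of Kleindessner and von Luxburg (2017).

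**Theorem 3 (The abstention bound is attained).** *Let $\mathcal D$ be $\gamma$-weakly learnable, with both labels of probability at least $\varepsilon$. If $n\ge n_0(\varepsilon,\gamma,\rho)$ and*
$$m\ge\frac{40\,n^{3/2}}{\tau^2\gamma^{5/2}\varepsilon^4},$$
*then the error of leave-one-out TripletBoost is at most $K\varepsilon$, where $K$ is an absolute constant.*

*Proof.* See Appendix D. ∎

This algorithm gives weight zero to classifiers that see no training example. By Theorem 4 of Perrot and von Luxburg, applied to all $\binom n2$ pairs, any such vote abstains with probability at least
$$\big(1-p+p(1-p)^n\big)^{\binom n2}\ge1-p^2n^3/2 .$$
This tends to $1$ when $m=o(n^{3/2})$, so the order $n^{3/2}$ is optimal in their class of algorithms.

## 5 Conclusion

TripletBoost can stop abstaining at $n^{3/2}$ triplets, but it starts boosting only beyond $n^2$. In between, the triplet classifiers are good enough, and a different way of weighting them succeeds.

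Two cases are not covered. The first is the variant that reuses reference pairs. Our proofs need fresh answers in every round, and we do not know whether reuse changes the threshold. The second is label noise: our upper bounds allow noisy triplets, but they assume weak learnability.

## Appendix A: Technical Lemmas

We write $\mathbb E_c$ and $\mathbb P_c$ for conditioning on the sample, the earlier rounds and the pair $e_c$. Since $e_c$ is unused, each example then belongs to $M$ independently with probability $p$. In particular,
$$\mathbb E_cU=\lambda,\qquad \mathbb E_c[U\mid i\in M]\le u_i+\lambda,\qquad \mathbb E_c[U(|M|-1)]\le\lambda^2. \tag{1}$$

For TripletBoost, let $F_i(y)$ be the sum of $\alpha_co_c(\sigma,y)$ over the past rounds that saw $i$, where $\sigma$ is the observed side. Let $A_i$ be the sum of $\alpha_c$ over the same rounds. Define
$$\omega_i=\frac1{|\mathcal Y|}\sum_y\exp(-s_{i,y}F_i(y)),\qquad L=\frac1n\sum_i\omega_i,\qquad \beta=\frac12\log(1+U).$$
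Unrolling the updates gives $L=\prod_cZ_c$ and $u_i=\omega_i/L$. We also have $\omega_i\ge\exp(-A_i)$ and $0\le\alpha_c\le\beta$.

**Lemma 1 (Progress in one round).** *We have $0<Z_c\le1$, and:*

*(a) $\mathbb E_c[1-Z_c]\ge\frac p{88}\,\mathbb P_c[U\le1/4]$;*

*(b) $\mathbb E_c[1-Z_c]\ge p\tau^2g(e_c)^2/4$ if $\lambda\ge2$.*

*Proof.* Put $a=\sqrt{1+U_+}$ and $b=\sqrt{1+U_-}$. Then
$$n(1-Z_c)=U_+\Big(1-\frac ba\Big)-U_-\Big(\frac ab-1\Big)=(a-b)^2\Big(1+\frac1{ab}\Big)\ge\frac{D^2}{2(2+U)}. \tag{2}$$

(a) For $i$ with $u_i\ge1/2$, consider the event that $i\in M$ and $U-u_i\le1/4$. These events are disjoint, and each has probability at least $p\,\mathbb P_c[U\le1/4]$. On the event for $i$ we have $D\ge u_i-1/4\ge u_i/2$ and $2+U\le11u_i/2$. So (2) is at least $u_i/44$. Finally, $\sum_{u_i\ge1/2}u_i\ge n/2$.

(b) The triangle inequality gives $\mathbb E_cD\ge\sum_{\sigma,y}|\mathbb E_cG_{\sigma,y}|\ge\lambda\tau g(e_c)$. By Cauchy–Schwarz, $\mathbb E_c[D^2/(2+U)]\ge(\mathbb E_cD)^2/(2+\lambda)$. Now use (2). ∎

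**Lemma 2 (Excluding used pairs).** *If $\mathcal D$ is $\gamma$-weakly learnable, the pair drawn in Step 1 of Section 2.1 has expected edge at least $\gamma-8\sum_{\{j,k\}\ \mathrm{used}}w_jw_k$.*

*Proof.* If the examples of one class have weight at least $3/4$, then predicting that class on both sides shows that every edge is at least $1/2\ge\gamma$. Otherwise the sum of $w_jw_k$ over the pairs with different labels is at least $(1-3/4)/2=1/8$. The used pairs then contribute at most $8\sum_{\mathrm{used}}w_jw_k$ to the unrestricted expected edge. Renormalizing can only increase the contribution of the other pairs. ∎

**Lemma 3 (Concentration, uniformly in time).** *Let $X_c\ge0$ be determined by the end of round $c$, and let $\xi_c$ be determined once $e_c$ is chosen. Suppose that $\mathbb E_cX_c\le\xi_c$ and $\mathbb E_cX_c^2\le B\xi_c$. With probability at least $1-\delta$,*
$$\sum_{c\le C}X_c\le\frac32\sum_{c\le C}\xi_c+\frac{2B}\delta\quad\text{for all }C.$$
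*If $\xi_c=\mathbb E_cX_c$, then also, with probability at least $1-\delta$,*
$$\sum_{c\le C}X_c\ge\frac12\sum_{c\le C}\xi_c-\frac{2B}\delta\quad\text{for all }C.$$

*Proof.* Consider a martingale started at $0$, and let $a,b>0$. Dubins and Savage (1965) proved that the probability that it ever exceeds $a$ plus $b$ times its accumulated conditional variance is at most $1/(1+ab)$. Apply this to $\pm\sum(X_c-\mathbb E_cX_c)$ with $a=2B/\delta$ and $b=1/(2B)$. ∎

## Appendix B: Proof of Theorem 1

Set $\ell=\log(1/\varepsilon)>1$, $\mu=\min(\lambda,1)$ and $\delta^2=(1+\lambda)\varepsilon\ell$. Note that $\lambda\varepsilon\ell\le\mu\delta^2$. In this proof $K$ and $\kappa$ depend only on $\Delta$, and we may assume that $\delta$ is below a small constant depending on $\Delta$. Sums over rounds run over $c\le C$, and $t=pC$.

Let $\bar\beta=\min(\beta,\ell)$ and $\beta^*=\bar\beta+2\varepsilon^2U$. If $\beta>\ell$ then $U>1$, and both $\beta-\ell$ and its square are at most $\exp(2(\beta-\ell))\le2\varepsilon^2U$. Hence in all cases
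$$\beta\le\beta^*,\qquad\beta^2\le2\ell\beta^*. \tag{3}$$

Let $E_c$ be the event that some example with $\sigma_{e_c}(x_i)=\sigma_{e_c}(x)$ is seen and its answer is not flipped. Put $b_c=\mathbb E_c[\bar\beta\,\mathbb I_{E_c}]$. We claim that, with probability at least $1-2\delta$,
$$p\sum b_c\ge\kappa\mu t-K\ell/\delta\quad\text{for all }C. \tag{4}$$
We prove this in two cases, separated by $\theta=\Delta/4224$.

**The case $\lambda\ge\theta$.** By Jensen's inequality,
$$\sum(1-Z_c)\le-\log L\le\frac1n\sum_iA_i\le\sum\frac{\beta_c|M_c|}n. \tag{5}$$
Since $\frac12\log(5/4)>1/9$, Lemma 1(a) and Markov's inequality give $\mathbb E_c[1-Z_c]\ge\frac p{88}(1-9\,\mathbb E_c\bar\beta)$.

For the right side of (5), write $\bar\beta=f(U)$, where $f$ is concave and nondecreasing with $f(0)=0$. For $i\in M$ we have $f(U)\le f(U-u_i)+f(U)u_i/U$. Summing over $i\in M$ and taking expectations gives $\mathbb E_c[\bar\beta|M|]\le(\lambda+1)\mathbb E_c\bar\beta$. Together with (1), this yields
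$$\xi_c:=\frac{\mathbb E_c[\beta^*|M|]}n\le p\big((1+1/\theta)\,\mathbb E_c\bar\beta+2\delta^2\big).$$

Apply Lemma 3 to $1-Z_c$ with $B=1$. Apply it also to $\beta|M|/n$ with $B=2\ell$, which is allowed by (3) and $|M|\le n$. With probability at least $1-2\delta$, (5) gives for all $C$
$$\frac p{176}\sum(1-9\,\mathbb E_c\bar\beta)-\frac2\delta\le\frac{3p}2\sum\big((1+1/\theta)\,\mathbb E_c\bar\beta+2\delta^2\big)+\frac{4\ell}\delta .$$
For small $\delta$ this implies $p\sum\mathbb E_c\bar\beta\ge\kappa t-K\ell/\delta$.

Both $\bar\beta$ and $\mathbb I_{E_c}$ are nondecreasing functions of the independent indicators "seen" and "not flipped". By Harris's inequality they are nonnegatively correlated. The depth assumption therefore gives $b_c\ge(1-\exp(-\theta\Delta/2))\,\mathbb E_c\bar\beta$, and (4) follows.

**The case $\lambda<\theta$.** Here we show that few examples have a small weight. Let $\phi(u)=\log(1+\theta/u)$, and let $h_c=\frac1n\sum_i\theta/(u_i+\theta)$ at the start of round $c$. Normalization lowers $\phi$:
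$$\phi(u)-\phi(u/Z_c)\ge(1-Z_c)\frac\theta{u+\theta}.$$
The new weight of an example $i\in M$ is at least $u_i\exp(-\beta)/Z_c$, and
$$\phi\Big(\frac{u_i\exp(-\beta)}{Z_c}\Big)-\phi\Big(\frac{u_i}{Z_c}\Big)=\log\frac{u_i+\theta Z_c\exp\beta}{u_i+\theta Z_c}\le\min\Big(\beta,\ \frac{\theta(\exp\beta-1)}{u_i}\Big).$$
When $M=\{i\}$ we have $\exp\beta=\sqrt{1+u_i}$, so this is at most $\theta$. The potential $\frac1n\sum_i\phi(u_i)$ starts below $\theta$ and stays nonnegative. Hence
$$\sum(1-Z_c)h_c\le\theta+\sum X_c,\qquad X_c=\frac{\theta\,\mathbb I_{|M|=1}+\beta|M|\,\mathbb I_{|M|\ge2}}n. \tag{6}$$

Both $\beta$ and $\beta^2$ are at most $U/2$, and $|M|\le2(|M|-1)$ when $|M|\ge2$. By (1), both $\mathbb E_cX_c$ and $\mathbb E_cX_c^2$ are at most $p(\theta+\lambda)\le2p\theta$. Moreover $\mathbb P_c[M=\emptyset]\ge1/2$, so Lemma 1(a) gives $\mathbb E_c[(1-Z_c)h_c]\ge ph_c/176$.

Apply Lemma 3 with $B=1$ to both sides of (6). With probability at least $1-2\delta$, for all $C$,
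$$p\sum h_c\le1056\,\theta t+K/\delta=\Delta t/4+K/\delta .$$
At most $2nh_c$ examples have $u_i<\theta$. So at least $n(\Delta-2h_c)$ examples on the side of $x$ have $u_i\ge\theta$. For each of them, with probability at least $p/4$ it is the only example seen and its answer is not flipped. In that case $\bar\beta\ge\theta/4$. Thus $b_c\ge\lambda\theta(\Delta-2h_c)/16$, and (4) follows.

**Counting the votes.** If a round sees no negative example, then $\alpha_c=\beta$ and every nonempty side outputs the label $+1$ only. Let $X_c=\bar\beta$ if this happens, $E_c$ holds, and $x$ is observed without a flip. Let $X_c=0$ otherwise. Then $V_C(x,+1)\ge\sum X_c$ and $X_c\le\ell$. A negative example is seen with probability at most $\lambda\varepsilon$, so $\mathbb E_cX_c\ge\frac p2(b_c-\lambda\varepsilon\ell)$.

A vote for $-1$ at $x$ requires that the round see both $x$ and a negative example. By (3), these votes satisfy the hypotheses of Lemma 3 with $B=2\ell$ and $\xi_c=p(\lambda\varepsilon\ell+2\varepsilon^2\lambda)\le2p\lambda\varepsilon\ell$.

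Apply Lemma 3 to both sequences, and use (4) and $\lambda\varepsilon\ell\le\mu\delta^2$. With probability at least $1-4\delta$,
$$V_C(x,+1)-V_C(x,-1)\ge\kappa\mu pC-K\ell/\delta\quad\text{for all }C.$$
The right side is positive for $C>C_0=K\ell/(\kappa\mu p\delta)$. The probability that $x$ receives any negative vote in the rounds $c\le C_0$ is at most $C_0\,p\lambda\varepsilon\le K\delta/\kappa$. This proves the theorem. ∎

## Appendix C: Proof of Theorem 2

Let $\mathcal G$ be the event that every class has at most $(1-\varepsilon/2)n$ examples. By Chernoff's bound, $\mathbb P[\mathcal G^c]\le|\mathcal Y|\exp(-n\varepsilon/8)$.

On $\mathcal G$, the number $N$ of pairs with different labels is at least $\max(\varepsilon n^2/4,\,n-1)$. Since $C=tn/\lambda\le n/4$, at least half of these pairs are unused at every round. In the first two parts below, expectations are conditional on a sample in $\mathcal G$.

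**Bound on the training loss.** Let $Q=\frac1n\sum_i\omega_i^2$. For $i\in M$, write $u_i=u_i^++u_i^-$, where $u_i^+$ and $u_i^-$ are the weights of the correctly and incorrectly predicted entries $(i,y)$. Then $u_i^\pm\le U_\pm$. By Cauchy–Schwarz, the updated weight $u_i'$, before normalization, satisfies
$$(u_i')^2\le u_i\Big(u_i^+\frac{1+U_-}{1+U_+}+u_i^-\frac{1+U_+}{1+U_-}\Big)\le u_i(2+U).$$
By (1) and $L\le1$, each round increases $\mathbb EQ$ by at most $p(2+\lambda)$. Throughout the run we therefore have
$$\mathbb EQ\le1+t(2+\lambda)\le2t\lambda. \tag{7}$$

By Cauchy–Schwarz again, $\sum_{\mathrm{used}}w_jw_k\le\sqrt C\sum_iw_i^2=\sqrt C\,Q/(nL^2)$. Put $\psi=\min(1,\,8\sqrt C\,Q/(nL^2))$. Using $\min(1,z)\le\sqrt z$ and (7),
$$\mathbb E[L\psi]\le\big(16\,t\lambda\sqrt C/n\big)^{1/2}=4t^{3/4}p^{1/4}.$$
By Lemma 2, the expected squared edge of the next pair is at least $\gamma^2-2\gamma\psi$. By Lemma 1(b), the next value $L'$ of $L$ satisfies
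$$\mathbb EL'\le\Big(1-\frac{p\tau^2\gamma^2}4\Big)\mathbb EL+\frac{p\tau^2\gamma}2\,\mathbb E[L\psi].$$
After $C$ rounds this gives
$$\mathbb EL\le\exp(-\tau^2\gamma^2t/4)+8t\,p^{1/4}/\gamma. \tag{8}$$

**Cost of describing a pair.** Let $\pi_c$ be the law of $e_c$ given the past. Then $n^2\pi_c(\{j,k\})=\omega_j\omega_k/W$, where $W=n^{-2}\sum\omega_j\omega_k$ and the sum is over the available pairs. By Jensen's inequality,
$$\sum_e\pi_c(e)\log(n^2\pi_c(e))\le\log\sum_en^2\pi_c(e)^2\le2\log Q-2\log W .$$

Let $\chi_i$ be the number of examples with a label other than $y_i$, divided by $2N$. Then $\sum_i\chi_i=1$ and $\chi_i\le2/(\varepsilon n)$. At least $N/2$ pairs are available, so Jensen's inequality and $\omega_i\ge\exp(-A_i)$ give
$$-\log W\le\log(8/\varepsilon)+4\sum_i\chi_iA_i .$$
By (1) and concavity, each round increases $\mathbb E\sum_i\chi_iA_i$ by at most $\frac p2\log(1+\lambda+2/\varepsilon)$. With (7) we obtain
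$$\mathbb E\log(n^2\pi_c(e_c))\le Kt\log(\lambda/\varepsilon). \tag{9}$$

**Bound on the test error.** The *code* of a run is the sequence $(e_c,o_c,k_c)_{c\le C}$, where $k_c=\lfloor\lambda\alpha_c\rfloor$. Give each possible code, with distinct pairs, the mass
$$\nu=\prod_{c\le C}\frac1{n^2\,4^{|\mathcal Y|}(k_c+1)(k_c+2)} .$$
These masses sum to at most $1$.

Consider a code and a labelled point, with label signs $s_y$ and observed sides $\tilde\sigma_c$. Set $J=1$ if, for some $y$,
$$\sum_{c:\ e_c\text{ sees the point}}\big(s_y\,o_c(\tilde\sigma_c,y)\,k_c-1\big)\le0,$$
and set $J=0$ otherwise. Let $J_i$ be the value of $J$ for example $i$. Let $R$ be its expectation for a test point, given the reference points.

For the code of the actual run we have $|k_c-\lambda\alpha_c|\le1$. So $J=0$ implies that the true label has a positive signed score and every other label has a negative one. The prediction is then correct, so $R$ bounds the test error.

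Conversely, $J_i=1$ implies either that $i$ was seen more than $\lambda/2$ times, or that $s_{i,y}F_i(y)\le1$ for some $y$. In the second case $3|\mathcal Y|\omega_i\ge1$. Given a sample in $\mathcal G$, it follows that
$$\mathbb E\Big[\frac1n\sum_iJ_i\Big]\le\frac{2t}\lambda+3|\mathcal Y|\,\mathbb EL. \tag{10}$$

Now fix a code and let the data be random. At least $n-2C\ge n/2$ examples are not reference points. Given the reference points, their values $J_i$ are independent Bernoulli variables with mean $R$. Since $1-\exp(-1)>1/2$,
$$\mathbb E\exp\Big(\frac{nR}4-\sum_iJ_i\Big)\le1. \tag{11}$$

For the actual run define
$$Y=\frac{nR}4-\sum_iJ_i-\log\frac{\prod_c\pi_c(e_c)}\nu .$$
Given the sample and all training triplets, the sequence of pairs determines the code, and this sequence has probability $\prod_c\pi_c(e_c)$. Summing (11) over codes with masses $\nu$ gives $\mathbb E[\mathbb I_{\mathcal G}\exp Y]\le1$. Hence $\mathbb E[\mathbb I_{\mathcal G}Y]\le1$.

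By (9) and $\mathbb Ek_c\le\lambda^2/2$, the logarithm in $Y$ has expectation at most $KC(|\mathcal Y|+t\log(\lambda/\varepsilon))$ on $\mathcal G$. Since $C/n=t/\lambda$,
$$\frac14\,\mathbb E[\mathbb I_{\mathcal G}R]\le\frac1n+\mathbb E\Big[\mathbb I_{\mathcal G}\frac1n\sum_iJ_i\Big]+\frac{Kt\big(|\mathcal Y|+t\log(\lambda/\varepsilon)\big)}\lambda .$$
Inserting (8) and (10), and adding $\mathbb P[\mathcal G^c]$, proves the theorem. ∎

## Appendix D: Proof of Theorem 3

For large $n$, with probability at least $1-\varepsilon$ both classes have at least $\varepsilon n/2$ examples. There are then at least $C_{\max}$ pairs with different labels. We fix such a sample until the last part of the proof. Let $C\le C_{\max}$ be the number of rounds performed.

**The mean update.** Let $B_r$ be a binomial variable with parameters $r$ and $p$. Put
$$q=np^2\,\mathbb E\frac1{2+B_{n-2}},\qquad q'=np^2\,\mathbb E\frac1{1+B_{n-1}}=p\big(1-(1-p)^n\big).$$
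Then $q\le q'\le2q$ and $q\ge p\min(\lambda,1)/4$. For $l\ne i$ we have $\mathbb P_c[I=l,\ i\in M]=q/n$. The probability that $I=l$ and the test point is seen is $q'/n$.

Two seen points $x$ and $x'$ are observed on the same side with probability $(1+\tau^2\sigma_{e_c}(x)\sigma_{e_c}(x'))/2$. Define
$$a_c=\frac1n\sum_ly_lv_l,\qquad b_c=\frac1n\sum_ly_lv_l\,\sigma_{e_c}(x_l),\qquad f_c=\frac{a_c+\tau^2b_c\,\sigma_{e_c}}2 .$$
The increment $\Delta F_i$ of a training score satisfies
$$\big|\mathbb E_c\Delta F_i-\eta qf_c(x_i)\big|\le\eta q/n,\qquad \mathbb E_c(\Delta F_i)^2\le\eta^2q. \tag{12}$$
The increment of the test score $F(x)=V(x,+1)-V(x,-1)$ has mean $\eta q'f_c(x)$ and second moment at most $\eta^2q'$.

**The number of rounds.** Consider the weights $w_{i,y}=v_i/(2n\bar v)$. While the algorithm runs we have $w_i\le1/(\varepsilon n)$. By Lemma 2 and the choice of $C_{\max}$, the expected edge is at least $\gamma/2$. For these weights $g(e_c)=\max(|a_c|,|b_c|)/\bar v$, so
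$$\frac1n\sum_iy_iv_if_c(x_i)=\frac{a_c^2+\tau^2b_c^2}2\ge\frac{\tau^2\varepsilon^2g(e_c)^2}2 .$$
The mean of this quantity over $e_c$ is at least $\zeta/8$.

Let $\Phi=\frac1n\sum_i\log(1+\exp(-y_iF_i))$. The logistic loss has second derivative at most $1/4$. By (12), for $n\ge32/\zeta$, each round lowers $\Phi$ in conditional expectation by at least
$$\eta q\Big(\frac\zeta8-\frac1n-\frac\eta8\Big)\ge\frac{\eta q\zeta}{16}.$$
Since $\Phi$ starts at $\log2$ and stays nonnegative,
$$\eta q\,\mathbb EC\le12/\zeta. \tag{13}$$

For large $n$ we have $C_{\max}\ge\gamma\varepsilon^2n^2/32$. Also $4qn^2\ge\min(n,\,4m^2/n^3)$. Markov's inequality and the assumption on $m$ give
$$\mathbb P[C=C_{\max}]\le\frac{6144}{\tau^4\gamma^5\varepsilon^7\min(n,\,4m^2/n^3)}\le\varepsilon .$$
Hence the final value of $\bar v$ has expectation at most $2\varepsilon$.

**Training and test scores follow the same function.** Let $\bar F=\eta q\sum_{c\le C}f_c$. By (12) and (13), $F_i-\bar F(x_i)$ is the sum of two terms. The first is a stopped martingale with second moment at most $12\eta/\zeta=3\varepsilon$. The second has expected absolute value at most $12/(\zeta n)\le\varepsilon$. Thus $\mathbb P[|F_i-\bar F(x_i)|>2]\le4\varepsilon$.

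Write $\hat{\mathbb P}$ for frequencies in the sample. Since $y_iF_i\le5$ implies $v_i\ge1/150$,
$$\mathbb E\,\hat{\mathbb P}[y\bar F(x)\le3]\le304\,\varepsilon. \tag{14}$$
In the same way, $F(x)-(q'/q)\bar F(x)$ has second moment at most $6\varepsilon$. As $q'\ge q$, the test error is at most
$$\mathbb E\,\mathbb P_{\mathcal D}[y\bar F(x)\le1]+6\varepsilon. \tag{15}$$

**From the sample to the distribution.** We use the sampling argument of Schapire et al. (1998), taking into account that the stumps depend on the sample. Let $B=12/(\zeta\varepsilon)$ and $k=\lceil B^2/\varepsilon\rceil$.

By (13), with probability at least $1-\varepsilon$ we have $\eta qC\le B$. Then $\bar F$ is a convex combination of the functions $\pm B$ and $\pm B\sigma_e$, of which there are at most $n^2$. Let $\tilde F$ be the average of $k$ independent draws from this combination. By Chebyshev's inequality, at each point $|\tilde F-\bar F|\ge1$ has probability at most $\varepsilon$.

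There are at most $n^{2k}$ choices of indices and signs for $\tilde F$. Each choice defines a function that depends on at most $2k$ examples. Apply Hoeffding's inequality to the remaining examples and take a union bound. The inequality
$$\mathbb P_{\mathcal D}[y\tilde F\le2]\le\hat{\mathbb P}[y\tilde F\le2]+\varepsilon$$
holds for all choices, except with probability at most $n^{2k}\exp\big(-2(n-2k)(\varepsilon-2k/n)^2\big)$ over the sample. This probability is at most $\varepsilon$ for large $n$.

Outside these exceptional events, averaging over the draws gives
$$\mathbb P_{\mathcal D}[y\bar F\le1]\le\hat{\mathbb P}[y\bar F\le3]+3\varepsilon .$$
Combining this with (14) and (15), and adding the three exceptional probabilities, bounds the error by $K\varepsilon$. ∎
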